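\documentclass{amsart}
\usepackage{amssymb,amsmath,mathtools,enumitem,mdframed}

\newtheorem{theorem}{Theorem}[section]
\newmdtheoremenv{boxtheo}[theorem]{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\Or}{\mathrm{O}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\Un}{\mathrm{U}}
\newcommand{\fin}{\mathrm{fin}}
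\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cent}{cent}
\DeclareMathOperator{\sol}{sol}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\ann}{ann}

\begin{document}

\title[Classification of the groups $G^*JG=J$]{When do two equations $G^*JG=J$ define the same group?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The invertible solutions of $G^*\!JG=J$ form the automorphism group of a bilinear or sesquilinear form. Edelman and Jeong asked when two such groups are similar, and worked out small real cases. We answer this question in every size, for real and complex bilinear forms and for complex sesquilinear forms.

If the pencil $J-\lambda J^*$ has no positive minimal index, the similarity class of the group is given by explicit discrete data. If it has one, the group determines the form up to congruence and an invertible substitution $J\mapsto\alpha J+\beta J^*$. The $n\times n$ matrices therefore give finitely many similarity classes of groups exactly when $n\le6$.

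For complex bilinear forms we also decide when two automorphism groups are isomorphic as complex Lie groups. The answer includes infinite families of exceptional isomorphisms, and exact thresholds past which the group remembers the eigenvalues of the pencil. Here the number of classes is finite exactly when $n\le7$.
\end{abstract}

\maketitle

\section{Introduction}

We classify the matrix groups cut out by the equation $G^*\!JG=J$. The square matrix $J$ is arbitrary: it need not be invertible or have any symmetry. There are three settings: \textit{real bilinear} ($\F=\R$, $*=T$), \textit{complex bilinear} ($\F=\C$, $*=T$) and \textit{sesquilinear} ($\F=\C$, $*=H$).

\begin{definition}
For $J\in\F^{n\times n}$ let $G_J=\{G\in\GL(n,\F):G^*\!JG=J\}$, with Lie algebra $\sol(J)=\{X:X^*\!J+JX=0\}$. Two such groups are \textit{similar} if they are conjugate in $\GL(n,\F)$. A \textit{mixture} of $J$ is a matrix $\alpha J+\beta J^*$ with $\alpha,\beta\in\F$ and $\alpha\bar\alpha\ne\beta\bar\beta$. Throughout, $\bar\alpha$ is the complex conjugate in the sesquilinear setting and $\bar\alpha=\alpha$ in the bilinear settings.
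\end{definition}

Congruent matrices have similar groups, and a mixture of $J$ has the same group as $J$. Edelman and Jeong \cite{EJ} name the question of similar automorphism groups as the focus of their work, next to the two classical questions of congruence and of strict equivalence of pencils. They construct bases of $\sol(J)$ and list the groups for real $2\times2$ and generic real $4\times4$ matrices. In those lists only the pattern of the eigenvalues matters, never their values. The following example shows that this does not persist.

\begin{example}\label{ex:intro}
In the complex bilinear setting, for $s\neq0,\pm1$, let
\[
H_s=\begin{bmatrix}0&2\\0&0\end{bmatrix}\oplus\begin{bmatrix}0&1+s\\1-s&0\end{bmatrix},\qquad
J_s=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix}\oplus H_s .
\]
The group of the $4\times4$ matrix $H_s$ is $\{\mathrm{diag}(x,x^{-1},y,y^{-1})\}$ for every $s$. By the theorems below, the groups of the $7\times7$ matrices $J_s$ and $J_{s'}$ are always isomorphic, but they are similar only if $s'\in\{\pm s,\pm1/s\}$. After adding one zero row and column, the groups are not even isomorphic unless $s'\in\{\pm s,\pm1/s\}$.
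\end{example}

Our first result, Theorem \ref{thm:sim}, gives complete invariants for similarity in all three settings. One positive minimal index of the pencil $J-\lambda J^*$ makes the group rigid: it then determines $J$ up to congruence and mixture. Our second result, Theorems \ref{thm:isoreg} and \ref{thm:isosing}, gives complete invariants for isomorphism of complex Lie groups in the complex bilinear setting. This is the analogue, for arbitrary complex bilinear forms, of the list of isomorphisms among the classical groups. We do not treat the isomorphism problem in the other two settings.

Much is known about an individual group $G_J$. Szechtman \cite{Sz} and {\DJ}okovi\'c \cite{Dj}, building on Riehm \cite{Ri} and Gabriel \cite{Ga}, decompose it into semidirect factors and reduce its regular part to centralizers in classical groups. For these centralizers see \cite{Ja} and, recently, \cite{St}. De Ter\'an and Dopico \cite{DD,DDH} solve the linear equation in the complex settings. Sections \ref{sec:reg} and \ref{sec:sing} recast this material in the coordinates we need.

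Less has been done on comparing the groups of different forms. Dmytryshyn, Futorny, K{\aa}gstr\"om, Klimenko and Sergeichuk \cite{DFKKS} list the complex groups for $n=2,3$ in their study of congruence bundles. Conjugacy classes of centralizers inside one classical group are studied in \cite{BS,GK}. Our Proposition \ref{prop:reg}, the regular case of the similarity theorem, is a double centralizer argument in the same spirit. Li and Xi \cite{LX} compare centralizers of matrices as associative algebras. We borrow two classical tools. One is the use of involutions to recognize orthogonal summands \cite{Di}. The other is Castelnuovo's lemma on rational normal curves, in the form for finite schemes due to Eisenbud and Harris \cite{EH}.

Section \ref{sec:background} defines the invariants, states the main results and draws the consequences for small matrices. Section \ref{sec:sim} treats similarity. Sections \ref{sec:isoreg} and \ref{sec:isosing} treat isomorphism, for regular and for singular pencils. Two lemmas are proved in Appendix \ref{sec:app}.

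\section{Background}\label{sec:background}

We identify $J$ with the form $J(x,y)=x^*\!Jy$ and write $J=S+A$ with $S^*=S$ and $A^*=-A$. In the bilinear settings the mixtures are the matrices $\alpha S+\beta A$ with $\alpha\beta\ne0$. In the sesquilinear setting they come from the action of $\GL(2,\R)$ on the pair of Hermitian forms $(S,iA)$.

Call $J$ \textit{regular} if $\det(J-\lambda J^*)$ is not identically zero. A regular $J$ need not be invertible. Let $\cL_a$ be the nilpotent Jordan block of size $2a+1$. By \cite[Theorem 2.1]{HS}, the form $\cL_a$ is indecomposable, and every $J$ is congruent to
\begin{equation}\label{eq:canon}
\cL_{a_1}\oplus\dots\oplus\cL_{a_r}\oplus J_0,\qquad J_0\text{ regular},\quad r\ge0 .
\end{equation}
The \textit{minimal indices} $a_i\geq0$ are unique up to order, and the \textit{regular part} $J_0$ is unique up to congruence.

\subsection{Warm up: regular $J$ and its type}\label{sec:reg}
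Let $J$ be regular on a space $V_0$. The same canonical forms give an orthogonal decomposition $V_0=V_\fin\oplus V_\infty$. Here $S$ is nondegenerate on $V_\fin$, while on $V_\infty$ the form $A$ is nondegenerate and $A^{-1}S$ is nilpotent. Put
\begin{equation*}
\begin{aligned}
b&=S,& N&=S^{-1}A,& (u,v)&=(1,N)&&\text{on }V_\fin,\\
b&=A,& N&=A^{-1}S,& (u,v)&=(N,1)&&\text{on }V_\infty.
\end{aligned}
\end{equation*}
Then $S=b(\cdot,u\,\cdot)$ and $A=b(\cdot,v\,\cdot)$. Write $\dagger$ for the adjoint with respect to $b$, so that $N^\dagger=-N$. The \textit{eigenvalues} of $J$ will mean the eigenvalues $t$ of $N|_{V_\fin}$, together with $\infty$ if $V_\infty\neq0$. They are the numbers $(\lambda-1)/(\lambda+1)$, where $\lambda$ runs over the eigenvalues of the pencil $J-\lambda J^*$.

Group the eigenvalues into sets $\{t,-\bar t\}$, adding the complex conjugates if $\F=\R$. The corresponding sums of primary subspaces, and $V_\infty$ if it is nonzero, are the \textit{components} of $J$. They are mutually orthogonal, and $G_J$ is the product of their groups. On a component let $e$ be the nilpotent part of $N$. The isometries of $b$ commuting with $N-e$ form a classical group, and the group of the component is the centralizer of $e$ in it. The \textit{kind} of this classical group depends on $t$ as in Table \ref{tab:kinds}.

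\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Kind & Real bilinear & Complex bilinear & Sesquilinear\\ \hline
$\Or$ & $t=0$ & $t=0$ & --\\
$\Sp$ & $t=\infty$ & $t=\infty$ & --\\
$\Un$ & $t\in i\R\setminus\{0\}$ & -- & $t\in i\R\cup\{\infty\}$\\
$\GL_\R$ & $t\in\R\setminus\{0\}$ & -- & --\\
$\GL_\C$ & all other $t$ & all other $t$ & all other $t$\\ \hline
\end{tabular}
\medskip
\caption{The kind of a component with eigenvalue $t$.}\label{tab:kinds}
\end{table}

For the $\GL$ kinds the component is a sum of two dual isotropic primary subspaces, and we record the partition $\mu_1\ge\mu_2\ge\cdots$ of Jordan block sizes of $e$ on one of them. For the other kinds we record it on the whole component. For $\Un$ and $\GL_\C$ the blocks are counted over $\C$; if $\F=\R$, the complex structure $i$ comes from $N-e$. Even parts have even multiplicity for kind $\Or$, and odd parts do for kind $\Sp$.

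Outside the complex bilinear setting some parts also carry signs. The signs of the parts equal to $k$ are given by the signature, on $\ker e^k$, of
\begin{equation}\label{eq:signs}
b(x,e^{k-1}y)\quad(\Or,\ k\text{ odd};\ \ \Sp,\ k\text{ even}),\qquad b(x,(ie)^{k-1}y)\quad(\Un).
\end{equation}
For kind $\Un$ with $t=\infty$ we use the Hermitian form $ib$ in place of $b$ here. The partition and its signs determine the pair $(b,e)$, with its complex structure if present, up to isomorphism \cite[Sections 5.1 and 9.3]{CM}. Together with the eigenvalues, they determine $J$ up to congruence.

\begin{definition}
The \textit{label} of a component is its kind and its partition, with the signs taken up to reversing all of them and, for kind $\Un$, up to reversing those of the even parts. We write labels as $\Or(3,1)$, $\Sp(2)$ and so on, and abbreviate $\GL_\C$ to $\GL$. The \textit{type} of an arbitrary $J$ is the multiset of labels of $J_0$.
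\end{definition}

There are finitely many types in each size. The next lemma finds all the forms that a regular group preserves.

\begin{lemma}\label{lem:comm}
Let $J$ be regular. The commutant of $G_J$ is
\[
\cO=\F[N|_{V_\fin}]\times\F[N|_{V_\infty}],
\]
and the $G_J$-invariant forms are the forms $b(\cdot,\kappa\,\cdot)$ with $\kappa\in\cO$. The involution $\dagger$ of $\cO$ depends only on the group $G_J$.
\end{lemma}
\begin{proof}
Let $\mathcal A$ be the algebra spanned by $G_J$. It contains $\sol(J)$. It also contains the projection onto any orthogonal summand of $J$, since the reflection in that summand lies in $G_J$. We show that $\mathcal A$ is the centralizer $\cent(N)$ on each component. We already know that it contains the skew-adjoint elements of $\cent(N)$, among them $N$.

If $N$ is invertible, or in the sesquilinear setting, every self-adjoint element of $\cent(N)$ is a skew-adjoint one times $N$, or times $i$, and we are done. Otherwise the form is bilinear and $N=e$. The component is then an orthogonal sum of subspaces $V_i$, each either cyclic or of the form $\F^2\otimes\F[t]/(t^m)$ with $\SL(2,\F)$ acting by isometries. The centralizer of $N$ on $V_i$ is generated by $N$ and, in the second case, $\SL(2,\F)$. If $X:V_i\to V_j$ commutes with $N$ and $i\ne j$, then $X$ is a block of $X-X^\dagger\in\sol(J)$. Hence $\mathcal A=\cent(N)$.

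The commutant of $\cent(N)$ is $\F[N]$, which gives the first two claims. Finally $\cO\subset\mathcal A$, and $(\sum c_GG)^\dagger=\sum\bar c_GG^{-1}$ on $\mathcal A$.
\end{proof}

\subsection{Singular pencils}\label{sec:sing}
Let $R_k$ be the space of homogeneous polynomials of degree $k$ in $u,v$, with $R_{-1}=0$. They act on $V_0$ through the operators $u,v$ of $J_0$. For $f\in R_k$, obtain $\bar f$ by applying the bar to the coefficients and replacing $v$ by $-v$. In the bilinear settings call $f$ \textit{even} if $\bar f=f$ and \textit{odd} if $\bar f=-f$.

We realize $\cL_{a_i}$ on $E_i\oplus W_i$. Here $E_i=R_{a_i-1}$, and $W_i$ is dual to $R_{a_i}$ under a pairing $\langle\varphi,w\rangle$, conjugate-linear in $\varphi$ in the sesquilinear setting. Both subspaces are totally isotropic, and
\[
S(\varphi,p)=\langle\varphi,up\rangle,\qquad A(\varphi,p)=\langle\varphi,vp\rangle\qquad(\varphi\in W_i,\ p\in E_i).
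\]
The monomials in $u+v$ and $u-v$ and their duals, suitably ordered, give the Jordan block.

Substitution shows that the following operators lie in $\sol(J)$. Each is zero on the summands not mentioned.
\begin{itemize}[leftmargin=1.5em]
\item $X^i_x$, for $x\in V_0$, maps $E_i\to V_0\to W_i$ by
\[
Xp=px,\qquad \langle Xy,w\rangle=-b(y,wx).
\]
\item $Y^{ij}_f$, for $a_i\le a_j$ and $f\in R_{a_j-a_i}$, maps $E_i\to E_j$ and $W_j\to W_i$ by
\[
Yp=fp,\qquad\langle Y\varphi,w\rangle=-\langle\varphi,fw\rangle .
\]
\item $Z^{ij}_\ell$, for a linear functional $\ell$ on $R_{a_i+a_j-1}$, maps $E_i\to W_j$ and $E_j\to W_i$ by
\[
\langle Zp,w\rangle=\ell(\bar pw),\qquad\langle Zq,w\rangle=-\overline{\ell(q\bar w)} .
\]
For $i=j$ we require $\ell(\bar f)=-\overline{\ell(f)}$, so that the two formulas agree.
\end{itemize}

For the rest of this subsection the setting is complex bilinear. By \cite{DD} (see also \cite[Theorem 3.3]{EJ}), the difference $\dim\sol(J)-\dim\sol(J_0)$ equals
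\[
r\dim V_0+\sum_i(a_i+1)+\sum_{i<j}\big(2\max(a_i,a_j)+1\big)+\#\{i<j:a_i=a_j\}.
\]
This is the dimension of the span of the $X,Y,Z$, so together with $\sol(J_0)$ they span $\sol(J)$. Let $b_a$ be $b$ on $V_\fin$ and $(-1)^{a-1}b$ on $V_\infty$. Then $b(px,y)=b_a(x,\bar py)$ for $p\in R_{a-1}$. For $f\in R_{2a-1}$, the form $b_a(\cdot,f\,\cdot)$ is symmetric if $f$ is even and skew-symmetric if $f$ is odd. Composing the operators gives, for $i\ne j$,
\begin{align}
[X^j_x,Y^{ij}_f]&=X^i_{fx}, & [Z^{jj}_\ell,Y^{ij}_f]&=Z^{ji}_{\ell(f\,\cdot)},\label{eq:br1}\\
[X^i_x,X^j_y]&=Z^{ij}_\ell, & \text{where }\ \ell(f)&=b_{a_i}(x,fy),\label{eq:br2}\\
[X^i_x,X^i_y]&=Z^{ii}_\ell, & \text{where }\ \ell(f)&=b_{a_i}(x,fy)-b_{a_i}(y,fx).\label{eq:br3}
\end{align}

Let $\T=(\C^\times)^r\subset G_J$ act by $z_i$ on $W_i$ and $z_i^{-1}$ on $E_i$, and let $\eps_i$ be the character $z_i$. Then $X^i$, $Y^{ij}$ and $Z^{ij}$ have weights $\eps_i$, $\eps_i-\eps_j$ and $\eps_i+\eps_j$. We need the following part of the structure theory of \cite{Dj,Sz}.

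\begin{lemma}\label{lem:structure}
The centralizer of $\T$ in $G_J$ is $\T\times G_{J_0}$. If all $a_i$ are equal, then $G_J=(\GL(r,\C)\times G_{J_0})\ltimes\exp\mathfrak n$, where $\mathfrak n$ is spanned by the $X$ and $Z$.
\end{lemma}
\begin{proof}
An element commuting with $\T$ preserves $V_0$ and all $E_i$ and $W_i$. A singular Kronecker block has only scalar endomorphisms, and the first claim follows.

Every isometry preserves $W=\bigoplus W_i$, which is spanned by the kernels of $A-tS$ for generic $t$. It also preserves the orthogonal complement $V_0\oplus W$. So it is block triangular, and its block diagonal part is again an isometry. If all $a_i$ are equal, the same fact about Kronecker blocks shows that the block diagonal isometries form $\GL(r,\C)\times G_{J_0}$. The block unitriangular ones form a unipotent group with Lie algebra $\mathfrak n$.
\end{proof}

\subsection{Main results}

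\begin{boxtheo}[Similarity]\label{thm:sim}
Let $J,K\in\F^{n\times n}$, in any of the three settings.
\begin{enumerate}[label=(\alph*)]
\item If $J$ has no positive minimal index, then $G_J$ and $G_K$ are similar if and only if $J$ and $K$ have the same minimal indices and the same type.
\item If $J$ has a positive minimal index, then $G_J$ and $G_K$ are similar if and only if $K$ is congruent to a mixture of $J$.
\end{enumerate}
\end{boxtheo}

The next two theorems concern the complex bilinear setting. The matrices may have different sizes, and $\cong$ means isomorphism of complex Lie groups. The isomorphisms that we construct are algebraic, so the same statements hold for algebraic groups.

\begin{definition}\label{def:equiv}
Pad partitions with zeros. The first part of a label is \textit{long} if $\mu_1\ge2\mu_2$, or if the kind is $\Or$ and $\mu_1=2\mu_2-1>\mu_2>\mu_3$. \textit{Equivalence} of labels is generated by the following rules, where $c\ge1$:
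\begin{enumerate}[label=(\roman*)]
\item two labels of the same kind are equivalent if their first parts are long and their other parts agree;
\item $\Or(1)\sim\Sp(2)$;
\item $\Or(2c,2c)\sim\Sp(2c-1,2c-1)$;
\item $\Or(2c,2c,2c-1)\sim\Sp(2c,2c-1,2c-1)$.
\end{enumerate}
\end{definition}

\begin{boxtheo}[Isomorphism, regular pencils]\label{thm:isoreg}
In the complex bilinear setting let $J$ be regular and $K\neq0$. Then $G_J\cong G_K$ if and only if $K$ is regular, $\dim G_J=\dim G_K$, and the components of $J$ and $K$ can be matched bijectively so that matched components have equivalent labels.
\end{boxtheo}

Let $m(t)$ be the largest part at the eigenvalue $t$ of $J_0$, and $m(t)=0$ if $t$ is not an eigenvalue. The following integers depend only on the type:
\[
d=\sum_{t\in\C\cup\{\infty\}}m(t),\qquad
d'=\Big\lfloor\frac{m(0)}2\Big\rfloor+\Big\lceil\frac{m(\infty)}2\Big\rceil+\frac12\sum_{t\ne0,\infty}m(t).
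\]
The \textit{marked squares} of $J$ are the points $t^2\in\C\cup\{\infty\}$, for $t$ an eigenvalue of $J_0$, each carrying the label of its component. The point $0$ is omitted if $m(0)=1$.

\begin{boxtheo}[Isomorphism, singular pencils]\label{thm:isosing}
In the complex bilinear setting let $J,K\ne0$, and let $J$ have $r\ge1$ minimal indices. Then $G_J\cong G_K$ if and only if $J$ and $K$ have the same minimal indices and the same type, and the following holds.
\begin{enumerate}[label=(\alph*)]
\item If the indices are not all equal, $K$ is congruent to a mixture of $J$.
\item If $r\ge2$, all indices equal $a\ge1$, and $d\ge2a+2$, then $K$ is congruent to a mixture of $J$.
\item If $r=1$, the index is $a\ge2$, and $d'\ge a+2$, then a M\"obius transformation carries the marked squares of $J$ onto those of $K$, preserving labels.
\end{enumerate}
In all other cases there is no further condition.
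\end{boxtheo}

\begin{remark}
The zero matrix has the group $\GL(n,\C)$. This is isomorphic to the group of a regular matrix with the single label $\GL(1,\dots,1)$, so the two theorems decide this case too.
\end{remark}

\subsection{The groups when $J$ is a small matrix}

\begin{corollary}
In each setting, the groups $G_J$ with $J\in\F^{n\times n}$ fall into finitely many similarity classes if and only if $n\le6$. In the complex bilinear setting they fall into finitely many isomorphism classes if and only if $n\le7$.
\end{corollary}
\begin{proof}
Mixtures act on the eigenvalues by $t\mapsto ct$, $c\in\F^\times$, in the bilinear settings. In the sesquilinear setting they act by the M\"obius transformations preserving $i\R\cup\{\infty\}$. Suppose $\dim V_0\le3$. In the first case there is at most one pair $\pm t$ besides $0$ and $\infty$, and it is real or imaginary if $\F=\R$. In the second there are at most three eigenvalues. Either way the eigenvalues can be moved to one of finitely many configurations. So there are finitely many such $J_0$ up to congruence and mixture.

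If $n\le6$, a positive index forces $\dim V_0\le3$. If $n\le7$, so does each of the cases (a)--(c) of Theorem \ref{thm:isosing}. This proves the finiteness claims.

For $n\geq7$ take $\cL_1\oplus H_s\oplus0_{n-7}$ from Example \ref{ex:intro}, with $s>1$. In the sesquilinear setting replace $H_s$ by a diagonal matrix with four eigenvalues on $i\R$ of varying cross ratio. Theorem \ref{thm:sim}(b) gives a continuum of similarity classes. For $n\ge8$, Theorem \ref{thm:isosing}(a) gives a continuum of isomorphism classes.
\end{proof}

For real $2\times2$ matrices Theorem \ref{thm:sim} gives eight classes. Six are regular, with labels $\GL_\R(1)$, $\Un(1)$, $\Or(1^+,1^+)$, $\Or(1^+,1^-)$, $\Sp(1,1)$ and $\Sp(2)$. The other two come from $\mathrm{diag}(1,0)$ and $0$. This agrees with \cite[Table 1]{EJ}, whose first and seventh rows show the same group.

In the complex bilinear setting, the matrices with given indices and type form one congruence bundle \cite[Theorem 3.2]{DFKKS}. Thus for $n\le6$ two matrices have similar groups exactly when they lie in the same bundle. For every $n\ge7$ some bundle contains a continuum of classes.

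\section{Similarity, real and complex $G^*\!JG=J$}\label{sec:sim}

Primes denote the data of $K$.

\begin{proposition}\label{prop:reg}
Regular matrices $J$ and $K$ have similar groups if and only if they have the same type. If $G_J=G_K$, then they have the same components, each with the same label.
\end{proposition}
\begin{proof}
The group of a component is determined up to similarity by its kind and signed partition. It does not change under $b\mapsto-b$ or $e\mapsto-e$. By \eqref{eq:signs} these operations produce the sign reversals allowed in a label. So equal types give similar groups.

Suppose $G_J=G_K$. By Lemma \ref{lem:comm} the two forms have the same algebra $\cO$ and involution $\dagger$. The components are the images of the minimal self-adjoint idempotents of $\cO$, so they agree. Restrict to one of them. The quotient of $\cO$ by its radical is $\F$ with trivial involution for the kinds $\Or$ and $\Sp$. It is $\C$ with conjugation for $\Un$, and it is $\R\times\R$ or $\C\times\C$ for $\GL_\R$ or $\GL_\C$.

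We have $b'=b(\cdot,\kappa\,\cdot)$ for a unit $\kappa$ with $\kappa^\dagger=\pm\kappa$. If the involution is trivial modulo the radical, the sign is $+$. This separates $\Or$ from $\Sp$, so the kinds agree. Both $e$ and $e'$ generate the radical. Hence $e'=ge$ for a unit $g$, and the partitions agree.

Suppose there are signs. With the convention in \eqref{eq:signs} we have $\kappa^\dagger=\kappa$. Since $e$ and $e'$ are skew-adjoint, we can take $g^\dagger=g$. Modulo the radical, $\kappa$ and $g$ are nonzero real numbers $\kappa_0$ and $g_0$. The form \eqref{eq:signs} is multiplied by $\kappa_0g_0^{k-1}$, and by a further $(-1)^{k-1}$ if the two complex structures are opposite. So the labels agree.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sim}]
If all indices are zero, $G_J$ consists of the matrices $\begin{bsmallmatrix}G_1&*\\0&G_0\end{bsmallmatrix}$ with $G_1\in\GL(r,\F)$ and $G_0\in G_{J_0}$. So the condition in (a) is sufficient by Proposition \ref{prop:reg}. The condition in (b) is clearly sufficient. For the converses, apply congruences so that $G_J=G_K$ and $J$ has the form \eqref{eq:canon}.

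\textit{(a) Indices and type}: The reflection in an orthogonal summand of $J$ is an isometry of $K$, so its two eigenspaces are orthogonal for $K$. Thus $J$ and $K$ have the same orthogonal decompositions, and the same group on each summand.

A form is regular if and only if all its isometries have $|\det|=1$. Indeed, the isometries of a regular form preserve an invertible matrix $J-\lambda J^*$, whereas scaling $W_i$ by $2$ and $E_i$ by $1/2$ has determinant $2$. It follows that $K$ is indecomposable and not regular on $E_i\oplus W_i$, so there it is congruent to $\cL_{a_i}$. Its restriction $K_0$ to $V_0$ is regular, with $G_{K_0}=G_{J_0}$. By Proposition \ref{prop:reg}, $J$ and $K$ have the same indices and type. This argument did not use the hypothesis of (a).

\textit{(b) A positive index $a=a_1$}: By the argument just given, every mixture of $\cL_{a_i}$ is congruent to $\cL_{a_i}$. So it suffices to show that $K_0$ is congruent to a mixture of $J_0$. Write $K=S'+A'$ and define linear maps $M,M':R_{a-1}\to R_a$ by
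\[
S'(\varphi,p)=\langle\varphi,Mp\rangle,\qquad A'(\varphi,p)=\langle\varphi,M'p\rangle\qquad(\varphi\in W_1,\ p\in E_1).
\]
Invariance of $K$ under $X^1_x$, evaluated at the pair $(y,p)$, gives
\begin{equation}\label{eq:X}
S'(y,px)=b(y,(Mp)x),\qquad A'(y,px)=b(y,(M'p)x)\qquad(x,y\in V_0).
\end{equation}
Invariance under $Z^{11}_\ell$, evaluated at $(p,q)$, says that every admissible $\ell$ vanishes on
\begin{equation}\label{eq:Z}
\bar p\cdot Mq-q\cdot\overline{Mp}\qquad\text{and}\qquad\bar p\cdot M'q+q\cdot\overline{M'p}.
\end{equation}

\textit{The sesquilinear setting}: The admissible $\ell$ form a real form of the dual of $R_{2a-1}$, so both polynomials \eqref{eq:Z} are zero. Hence $Mq/q$ and $M'q/q$ do not depend on $q$. Taking $q=u^{a-1}$ and $q=v^{a-1}$ shows that they are linear forms. The vectors $px$ span $V_0$, so \eqref{eq:X} puts $K_0$ in the span of $J_0$ and $J_0^*$. The same holds with $J$ and $K$ exchanged. On $V_0$ the Hermitian pairs $(S,iA)$ and $(S',iA')$ therefore have the same real span. They differ by an element of $\GL(2,\R)$, as required.

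\textit{The bilinear settings}: The admissible $\ell$ are those vanishing on even polynomials, so the polynomials \eqref{eq:Z} are even. For $q=p$ the first is also odd, hence zero. A generic $p$ is coprime to $\bar p$. It therefore divides $Mp$, and the quotient is an even linear form, that is, a multiple of $u$. So $u^{-1}M$ is an endomorphism of $R_{a-1}$ for which a generic vector is an eigenvector. Thus $M=\alpha u$ for a scalar $\alpha$, and \eqref{eq:X} gives $S'=\alpha S$ on $V_0$.

For the second polynomial put $u=1$, $v=t$, $p=1$ and $f=M'1$. Take $q=t^j$, where $j$ is the even one of $a-1$ and $a-2$. Since $M'q+t^j\bar f$ is even and $\deg M'q\le a$, the odd part of $f$ has degree at most $2$. So it equals $\beta t$ for a scalar $\beta$. On $V_\fin$, equation \eqref{eq:X} reads $A'=S(\cdot,f(N)\,\cdot)$. Taking skew-symmetric parts gives $A'=\beta A$ there.

We may assume $\alpha\beta\neq0$. If $\alpha=0$, then $K_0$ is skew-symmetric. So is $J_0$, which has the same labels, and we can replace $\alpha$ by $1$. If $\beta=0$, then in the same way both forms are symmetric on $V_\fin$, and we can replace $\beta$ by $1$.

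It remains to compare $K_0$ with $\alpha S+\beta A$ on $V_\infty$, which has kind $\Sp$ for both. There $A'=A(\cdot,\kappa\,\cdot)$ for a self-adjoint unit $\kappa\in\cO$. The pairs $(b,e)$ of the two forms are
\[
\big(A(\cdot,\kappa\,\cdot),\ \alpha\kappa^{-1}e\big)\qquad\text{and}\qquad\big(\beta A,\ \alpha\beta^{-1}e\big).
\]
They have the same partition. Over $\R$ only even parts carry signs. By \eqref{eq:signs}, in both pairs these are the signs of $J_0$ times the sign of $\alpha$. So the two forms are congruent on $V_\infty$, and $K_0$ is congruent to a mixture of $J_0$.
\end{proof}

\section{Isomorphism, complex $G^T\!JG=J$ with a regular pencil}\label{sec:isoreg}

From now on the setting is complex bilinear, and $\g=\sol(J)$. The group $G_J$ is the semidirect product of a reductive Levi subgroup $L$ and its unipotent radical. Here $L$ is the smallest closed complex subgroup containing some maximal compact subgroup of $G_J$, and all maximal compact subgroups are conjugate \cite[Chapters XV and XVII]{Ho}. So after composing with an inner automorphism, an isomorphism $G_J\to G_K$ carries $L$ to a chosen Levi subgroup $L'$, and a chosen maximal torus of $L$ to a chosen one of $L'$.

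\begin{lemma}\label{lem:exceptional}
If two labels are equivalent, the group of one of them is isomorphic to the direct product of the group of the other and an additive group $\C^j$, $j\ge0$.
\end{lemma}
\begin{proof}
See Appendix \ref{sec:app}.
\end{proof}

\subsection{The weights}
Let $J$ be regular. Split each component into $e$-cyclic subspaces. These come as dual pairs of isotropic subspaces $V_\tau,V_{-\tau}$ and as nondegenerate subspaces $V_\delta$. The $V_\delta$ occur only for the kinds $\Or$ and $\Sp$, with odd and even dimension respectively, and we use at most one of each dimension in a component. For kind $\GL$ we take all $V_\tau$ inside the same primary subspace. Call the symbols $\tau$ and $\delta$ \textit{letters}. The \textit{size} of a letter $x$ is $\dim V_x$.

The Levi subgroup is a product of general linear, orthogonal and symplectic groups, one for each distinct part of each partition. The symplectic factors belong to the even parts for kind $\Or$ and to the odd parts for kind $\Sp$; the other parts of these two kinds give the orthogonal factors \cite[Section 3]{Ja}. Let $Q$ be the centralizer in $L$ of a maximal torus. It acts by scalars $z,z^{-1}$ on $V_\tau,V_{-\tau}$ and by $\pm1$ on $V_\delta$. Its character group is
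\[
\X=\bigoplus_\tau\mathbb Z\tau\oplus\bigoplus_\delta(\mathbb Z/2)\delta .
\]
The Weyl group $N_L(Q)/Q$ permutes the letters $\tau$ of equal size within a component. For the kinds $\Or$ and $\Sp$ it also changes their signs arbitrarily.

Since $\g$ is the skew-adjoint part of $\cent(N)$ on each component, the nonzero weights of $Q$ on $\g$ are as follows.
\begin{itemize}[leftmargin=1.5em]
\item Two letters $x,y$ of one component, of sizes $m\ge m'$, give the weights $\pm(x-y)$ for kind $\GL$, and $\pm x\pm y$ for the other kinds. Each distinct one of these \textit{mixed} weights has multiplicity $m'$.
\item A letter $\tau$ of size $m$ gives $\pm2\tau$, with multiplicity $\lfloor m/2\rfloor$ for kind $\Or$ and $\lceil m/2\rceil$ for kind $\Sp$.
\end{itemize}

\begin{lemma}\label{lem:nu}
For a mixed weight $\alpha$ as above, let $\nu(\alpha)=\dim[[\g_\alpha,\g_{-\alpha}],\g_\alpha]$. Then $\nu(\alpha)=\max(2m'-m-1,0)$ if both letters are $\delta$'s, and $\nu(\alpha)=\max(2m'-m,0)$ otherwise.
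\end{lemma}
\begin{proof}
Write $\alpha=x-y$ with signed letters. Then $\g_\alpha$ consists of the elements $P-P^\dagger$ with $P\in\Hom_{\C[e]}(V_y,V_x)$. This is a cyclic $\C[e]$-module of dimension $m'$. For $P'\in\Hom_{\C[e]}(V_x,V_y)$, both $PP'$ and $P'P$ are multiplication by one polynomial $w(e)$, and $w$ runs over the multiples of $e^{m-m'}$. The bracket
\[
[P-P^\dagger,P'-P'^\dagger]=[P,P']-[P,P']^\dagger
\]
acts on $\g_\alpha$ as multiplication by $2w(e)-jw(-e)$, where $j$ is the number of $\delta$'s among $x,y$. For $j\le1$ these polynomials generate the ideal $(e^{m-m'})$. For $j=2$ the number $m-m'$ is even, and they generate $(e^{m-m'+1})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:isoreg}}
Suppose the components can be matched. By Lemma \ref{lem:exceptional}, $G_J\cong\Gamma\times\C^j$ and $G_K\cong\Gamma\times\C^{j'}$ for a common group $\Gamma$. Equality of dimensions gives $j=j'$.

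Conversely, let $G_J\cong G_K$. The weights of a maximal torus on $\sol(J)$ are symmetric under negation. This fails for a nonzero $K$ with a minimal index: the weight of a nonzero $Z^{ii}$, or of a weight vector $X^i_x$, has no opposite. So $K$ is regular, and we may assume that the isomorphism carries $L,Q$ to $L',Q'$. We now recover the labels, up to equivalence, from data that it preserves.

\textit{Components}: Join two nonzero weights if their sum is zero or a weight, or if they are conjugate under the Weyl group. By the list of weights, the connected classes correspond to the components that have a nonzero weight.

The elements of the Weyl group that act trivially on $\X/2\X$ are the sign changes. The changes of a single sign are those $w$ among them for which $(1-w)\X$ has rank one, and then $(1-w)\X=\mathbb Z\cdot2\tau$. So we can recognize $\pm2\tau$ for every letter $\tau$ of kind $\Or$ or $\Sp$, and the class that its sign change moves.

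A class has kind $\Or$ or $\Sp$ exactly when it contains a torsion weight or is moved by a sign change. The mixed weights are those outside $2\X$, and two of them involve the same letters exactly when they agree modulo $2\X$. Counting these pairs, we know the numbers of letters $\tau$ and $\delta$ in each class.

The components with no nonzero weight have labels $\Or(1,1)$, $\Or(m)$, $\Sp(m)$ or $\GL(m)$. The label $\Or(1,1)$ is detected by a sign change that moves no weight. The torsion of $\X$ then gives the total number of labels $\Or(m)$ and $\Sp(m)$, which are all equivalent. The rank of $\X$ gives the number of labels $\GL(m)$, which are also all equivalent. It remains to compare a class of $J$ with the corresponding class of $K$.

\textit{Sizes of the letters $\tau$ for the kinds $\Or$ and $\Sp$}: Let $c=\dim\g_{2\tau}$. The size of $\tau$ is
\begin{equation}\label{eq:size}
\begin{array}{l|cc}
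 & \text{kind }\Or & \text{kind }\Sp\\ \hline
2\tau\text{ is a root of }L & 2c & 2c-1\\
2\tau\text{ is not a root of }L & 2c+1 & 2c
\end{array}
\end{equation}

\textit{Classes of the same kind}: If there is one letter, \eqref{eq:size} gives the label. Otherwise let $n_1\ge n_2\ge\cdots$ be the sizes of the letters. The multiplicities of the mixed weights give the minimum for each pair of letters, and hence $n_2,n_3,\dots$.

Consider the mixed weights of the largest multiplicity $n_2$. If some are not torsion, the least value of $\nu$ on those is $\max(2n_2-n_1,0)$ by Lemma \ref{lem:nu}. If all are torsion, then exactly two letters have size at least $n_2$, and both are $\delta$'s. In that case $\nu=\max(2n_2-n_1-1,0)$.

If this value is positive, it determines $n_1$. If it is zero, then $n_1>n_2$, and there are two possibilities, which \eqref{eq:size} tells apart. Either the largest letter is a $\tau$ of kind $\Or$ or $\Sp$, and its size is known. Or it is a single first part $\mu_1=n_1$, and this part is long. (The equality $n_1=2n_2-1$ for two $\delta$'s forces kind $\Or$ by parity.) Since \eqref{eq:size} also tells us which sizes are doubled in the partition, the label is determined up to rule (i).

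\textit{A class of kind $\Or$ against a class of kind $\Sp$}: By \eqref{eq:size}, the size of each $\tau$ is smaller by one on the $\Sp$ side. So there cannot be two letters $\tau$, as their mixed weights would have different multiplicities on the two sides. There cannot be two letters $\delta$ either, as a torsion weight has odd multiplicity for $\Or$ and even multiplicity for $\Sp$. Two cases remain.

Suppose there is just one letter $\tau$. Then either rule (iii) applies, or the labels are $\Or(2c+1,2c+1)$ and $\Sp(2c,2c)$ with $c\geq1$. In the latter case $\g_{\pm2\tau}$ are copies of the odd polynomials in $e$, and their bracket is a copy of the even multiples of $e^2$. It has dimension $c$ on one side and $c-1$ on the other, a contradiction.

Suppose there is one $\tau$, of sizes $m$ and $m-1$, and one $\delta$, of sizes $p$ (odd) and $p'$ (even). Then $\min(m,p)=\min(m-1,p')$, which forces $p=m-1<p'$. Write $m=2c$. Lemma \ref{lem:nu} gives $2c-2=\max(4c-2-p',0)$. So $p'=2c$ and rule (iv) applies, or $c=1$ and rules (i) and (iv) apply. \qed

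\section{Isomorphism, complex $G^T\!JG=J$ with a singular pencil}\label{sec:isosing}

\subsection{Recovering the indices and the type}

\begin{lemma}\label{lem:scalars}
If $J_0$ and $K_0$ are regular and $\C^\times G_{J_0}=\C^\times G_{K_0}$, then $G_{J_0}=G_{K_0}$.
\end{lemma}
\begin{proof}
The identity components agree, since each is the identity component of the subgroup of determinant one. The group $G_{J_0}$ is generated by its identity component and by involutions, namely reflections in the orthogonal factors of $L$. Let $\rho$ be such an involution and choose $c$ with $c\rho\in G_{K_0}$. Then $c^2I\in G_{K_0}$, so $c^4=1$.

Suppose $c=\pm i$. Then both eigenspaces of $\rho$ are totally isotropic for $K_0$, so $\rho\in\sol(K_0)=\sol(J_0)$. They are then totally isotropic for $J_0$, as well as orthogonal to each other. This forces $J_0=0$, which is impossible on a nonzero space. Hence $c=\pm1$ and $\rho\in G_{K_0}$. The reverse inclusion follows by symmetry.
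\end{proof}

\begin{proposition}\label{prop:torus}
Let $J,K$ be as in Theorem \ref{thm:isosing}, with $G_J\cong G_K$. Then they have the same indices and type. Moreover, some isomorphism carries $\T$ to $\T'$ and, after renumbering, $\eps_i$ to $\eps_i'$. Its differential sends $X^i_x$ to $X^i_{\theta_ix}$, where $\theta_i:V_0\to V_0'$ is a linear isomorphism with $\theta_iG_{J_0}\theta_i^{-1}=G_{K_0}$.
\end{proposition}
\begin{proof}
By Theorem \ref{thm:isoreg}, $K$ is not regular. The product of $\T$ and a maximal torus of $G_{J_0}$ is a maximal torus of $G_J$, and we may assume that it goes to its counterpart. Its character lattice has the basis $\eps_i,\tau_k$. The \textit{roots}, meaning the nonzero weights on $\g$, are those of $G_{J_0}$ and
\[
\eps_i+w,\qquad \eps_i-\eps_j\ \ (i\neq j,\ a_i\le a_j),\qquad\eps_i+\eps_j\ \ (a_i+a_j>0).
\]
Here $w$ runs over the weights of $V_0$, which are the $\pm\tau_k$ and possibly $0$. Call a root \textit{one-sided} if its negative is not a root. We claim that the lattice and the roots determine the set of the $\eps_i$.

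The one-sided roots divisible by $2$ are the $2\eps_i$ with $a_i>0$. Suppose there is one. If $a_i>0$ and $w\pm\eps_i$ are both roots, comparing coefficients of $\eps_i$ shows that $w$ is some $\eps_j$. Every $\eps_j$ with $a_j=0$ arises in this way. So all $\eps_j$ are determined.

Suppose there is none. Then all $a_i$ are zero and $V_0\ne0$. The one-sided roots are the $\eps_i+w$. If there is no $\tau_k$, these are the $\eps_i$. Otherwise their convex hull is the product of a simplex and a cross-polytope. Its lattice points are the vertices $\eps_i\pm\tau_k$ and the points $\eps_i$, which are not vertices. This proves the claim.

Next, the $\pm\tau_k$ are the characters $w$ outside the span of the $\eps_i$ for which $\eps_1\pm w$ are both roots. Their common kernel is $\T$. So $\T$ goes to $\T'$, the $\eps_i$ correspond, and $a_i=\dim\g_{2\eps_i}$ is preserved.

The $\eps_i$-weight space of $\T$ is $\{X^i_x\}$, which defines $\theta_i$. By Lemma \ref{lem:structure}, the centralizer of $\T$ acts on this space as $\C^\times G_{J_0}$ acts on $V_0$. Lemma \ref{lem:scalars} and Proposition \ref{prop:reg} finish the proof.
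\end{proof}

\subsection{Equal indices and a space of invariant forms}
Let $D$ be a commutative $\C$-algebra of finite dimension. Call $(u,v)\in D^2$ a \textit{coordinate pair} if some linear combination $z$ of $u,v$ is a unit and $u/z,v/z$ generate $D$. Then $D$ is a quotient of a polynomial ring in one variable. The evaluation map $R_k\to D$ is injective for $k<\dim D$ and surjective for $k\ge\dim D-1$. Denote its image by $R_k(u,v)$.

Part (b) of the next lemma is Castelnuovo's lemma: a subscheme of degree at least $k+3$ of a rational normal curve in $\mathbb P^k$ lies on no other such curve \cite{EH}.

\begin{lemma}\label{lem:cast}
Let $(u,v)$ and $(u',v')$ be coordinate pairs of $D$, and let $\kappa$ be a unit.
\begin{enumerate}[label=(\alph*)]
\item If $k\le\dim D-2$ and $\kappa R_k(u,v)=R_k(u,v)$, then $\kappa$ is a scalar.
\item If $1\le k\le\dim D-3$ and $\kappa R_k(u',v')=R_k(u,v)$, then $(u',v')=\eta\,\gamma(u,v)$ for a unit $\eta$ and some $\gamma\in\GL(2,\C)$.
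\item If $k=\dim D-2$, then a linear functional with kernel $R_k(u,v)$ generates the dual of $D$ as a $D$-module.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{sec:app}.
\end{proof}

Suppose that all indices equal $a\ge1$. Define a space of forms on $V_0$ by
\[
\cB(J)=\{b_a(\cdot,f\,\cdot):f\in R_{2a-1}\},\qquad\text{with $f$ required to be odd if $r=1$}.
\]
The algebra $\cO$ acts on invariant forms by $B\mapsto B(\cdot,\kappa\,\cdot)$. Let $\cO^+$ be its self-adjoint part. We can describe $\cB(J)$ as follows.
\begin{itemize}[leftmargin=1.5em]
\item If $r\ge2$, put $D=\cO$ and $k=2a-1$. Then $\dim D=d$ and $(u,v)$ is a coordinate pair. The invariant forms are a free $D$-module on the generator $b_a$, and $\cB(J)$ is $R_k(u,v)$ times this generator.
\item If $r=1$, put $D=\cO^+/(\cO^+\cap\ann v)$ and $k=a-1$. Then $\dim D=d'$, and $(u^2,v^2)$ is a coordinate pair whose ratios at the maximal ideals are the marked squares. The skew-symmetric invariant forms are a free $D$-module on the generator $b_a(\cdot,v\,\cdot)$, and $\cB(J)$ is $R_k(u^2,v^2)$ times this generator.
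\end{itemize}
Both descriptions follow from Lemma \ref{lem:comm}, one component at a time. In each case $D$ and its module depend only on $G_{J_0}$.

\begin{proposition}\label{prop:B}
Let $J$ and $K$ each have $r\geq1$ indices, all equal to $a\ge1$. Then $G_J\cong G_K$ if and only if $V_0$ and $V_0'$ can be identified so that $G_{J_0}=G_{K_0}$ and $\cB(J)=\kappa\cB(K)$ for some unit $\kappa\in\cO^+$.
\end{proposition}
\begin{proof}
Given an isomorphism, identify the spaces by the map $\theta_1$ of Proposition \ref{prop:torus}. If $r=1$, then by \eqref{eq:br3} the space $\cB(J)$ consists of the linear functionals of the bracket on $\g_{\eps_1}$. If $r\ge2$, then \eqref{eq:br1} shows that $\theta_2$ is a scalar multiple of $\theta_1$. By \eqref{eq:br2}, $\cB(J)$ consists of the linear functionals of the bracket on $\g_{\eps_1}\times\g_{\eps_2}$. In both cases $\cB(J)=\cB(K)$.

Conversely, $\kappa$ has a square root $\theta\in\cO^+$. It commutes with $G_{J_0}$, and $B(\theta x,\theta y)=B(x,\kappa y)$ for every invariant form $B$. So we may assume $\cB(J)=\cB(K)$. Two linear surjections from one finite-dimensional space onto another differ by an automorphism of the source. Apply this separately to odd polynomials and, if $r\geq2$, to even ones. We obtain $\Psi\in\GL(R_{2a-1})$, commuting with the bar, such that $b_a'(\cdot,f\,\cdot)=b_a(\cdot,(\Psi f)\,\cdot)$ for all $f$ used in the definition of $\cB$.

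By \eqref{eq:br2} and \eqref{eq:br3}, the map $X^i_x\mapsto X^i_x$, $Z^{ij}_\ell\mapsto Z^{ij}_{\ell\circ\Psi}$ is an isomorphism $\mathfrak n\to\mathfrak n'$. It commutes with $G_{J_0}$, which acts only on $x$, and with $\GL(r,\C)$, which acts only on the indices $i,j$. Lemma \ref{lem:structure} gives $G_J\cong G_K$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:isosing}}
By Proposition \ref{prop:torus} we may assume that $J$ and $K$ have the same indices and type. If all indices are zero, the groups are similar by Theorem \ref{thm:sim}. The conditions in (a) and (b) are clearly sufficient. To prove them necessary, it is enough to find $c\neq0$ such that $N'|_{V'_\fin}$ is similar to $cN|_{V_\fin}$. Indeed the partitions at $\infty$ already agree, so $K$ is then congruent to $S+cA$.

\textit{(a) Two indices $a_i<a_j$}: Put $p=a_j-a_i\geq1$ and $q=a_i+a_j-1\ge p-1$. The isomorphism of Proposition \ref{prop:torus} sends $Y^{ij}_f$ to $Y^{ij}_{\Phi f}$ for some $\Phi\in\GL(R_p)$. By the second formula of \eqref{eq:br1}, $\Phi$ and some element of $\GL(R_q)$ together preserve the space $\mathcal H_{p,q}$ of bilinear forms
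\[
(f,g)\mapsto\ell(fg)\quad\text{on }R_p\times R_q,\qquad\text{with $\ell$ vanishing on even polynomials}.
\]
Put $u=1$ and $v=t$. In the monomial bases, $\mathcal H_{p,q}$ consists of the Hankel matrices with entries $h_0,\dots,h_{p+q}$ such that $h_k=0$ for even $k$. Note that $p+q$ is odd.

Up to scale, this space contains exactly one matrix of rank one, the one in which only $h_{p+q}$ is nonzero. This is clear for $(p,q)=(1,0)$. If $p,q\ge1$ and the first nonzero entry is $h_k$ with $0<k<p+q$, then some $2\times2$ minor equals $-h_k^2$. The left and right kernels of the rank one form are the polynomials of degree less than $p$ and less than $q$. If $q\geq1$, the space $\mathcal H_{p,q}$ restricts to $\mathcal H_{p-1,q-1}$ on these kernels. By induction, $\Phi$ preserves the degree in $t$. In particular
\[
\Phi(u^p)=\alpha u^p,\qquad\Phi(u^{p-1}v)=u^{p-1}(\beta v+\gamma u),\qquad\alpha\beta\ne0 .
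\]

The first formula of \eqref{eq:br1} gives $\theta_if(u,v)=(\Phi f)(u',v')\theta_j$. So the pencils
\[
u^{p-1}(\lambda u-v)\quad\text{on }V_0,\qquad u'^{\,p-1}\big((\lambda\alpha-\gamma)u'-\beta v'\big)\quad\text{on }V_0'
\]
are strictly equivalent. On $V_\infty$ and $V'_\infty$ each is a constant matrix times a unimodular pencil, which contributes no finite elementary divisor. Hence $N|_{V_\fin}$ is similar to $(\beta N'+\gamma)/\alpha$ on $V'_\fin$. Both $N$ and $N'$ have trace zero, so $\gamma=0$ unless these spaces are zero. This proves (a).

\textit{(b) Equal indices, $r\geq2$ and $d\ge2a+2$}: Let $G_J\cong G_K$ and apply Proposition \ref{prop:B}. The generators $b_a$ and $b_a'$ differ by a unit of $\cO^+$, since they have the same symmetry on each component. So $\kappa R_k(u',v')=R_k(u,v)$ for a unit $\kappa\in\cO^+$, where $k=2a-1\le d-3$. Lemma \ref{lem:cast}(b) gives $(u',v')=\eta\,\gamma(u,v)$.

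Let $\sigma=\mathrm{diag}(1,-1)$. The involution $\dagger$ sends $(u,v)$ to a unit times $\sigma(u,v)$, and likewise for $(u',v')$. So $\sigma\gamma(u,v)$ and $\gamma\sigma(u,v)$ differ by a unit. Their determinant is a quadratic polynomial that vanishes in $\cO$. It is zero because $d\ge3$. Thus $\sigma\gamma$ and $\gamma\sigma$ are proportional, and $\gamma$ is diagonal or antidiagonal.

If $\gamma$ is diagonal, then $N'=cN$ on $V_\fin$ and we are done. If it is antidiagonal, it exchanges the eigenvalues $0$ and $\infty$. Each component has the same kind for both forms, so neither eigenvalue occurs. Then $u=u'=1$ and $N'=cN^{-1}$, so $\kappa N^{-k}$ stabilizes $R_k(u,v)$. By Lemma \ref{lem:cast}(a) it is a nonzero scalar. But it is skew-adjoint, since $k$ is odd. This contradiction proves (b).

\textit{(c) One index $a\geq2$, and $d'\ge a+2$}: Here $1\le k\le\dim D-3$. If $G_J\cong G_K$, then Proposition \ref{prop:B} and Lemma \ref{lem:cast}(b) give
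\begin{equation}\label{eq:mob}
(u'^2,v'^2)=\eta\,\gamma(u^2,v^2)\quad\text{in }D .
\end{equation}
So $\gamma$ takes the marked square of each component of $J_0$ to that of the same component of $K_0$. The labels agree by Proposition \ref{prop:reg}.

Conversely, let $h$ be a M\"obius transformation matching the marked squares. It preserves kinds. So it fixes $0$ and $\infty$ when they are marked, and it sends the other marked squares into $\C^\times$. On a component with a finite marked square, let $g$ be a branch of $\sqrt{h(s)/s}$ near that point. On $V_\infty$ let $g$ be a branch of $1/\sqrt{s\,h(1/s)}$ near $0$. On an unmarked component let $g=1$. These germs are holomorphic and nonvanishing.

Put $N'=Ng(N^2)$. The map $t\mapsto tg(t^2)$ has nonzero derivative at the eigenvalues of $N$ on each component. Hence the regular form with data $(b,N')$ has the eigenvalues and partitions of $K_0$, and we may take it to be $K_0$. It has the same algebra $\cO$ as $J_0$, hence the same group, and \eqref{eq:mob} holds. So $\cB(J)$ and $\cB(K)$ differ by a unit of $D$. This unit lifts to a unit of $\cO^+$, and Proposition \ref{prop:B} applies.

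\textit{The remaining cases}: Here all indices equal $a\ge1$, and either $k=0$ or $k\ge\dim D-2$. By Proposition \ref{prop:reg} we may assume $G_{J_0}=G_{K_0}$. If $k\ge\dim D-1$, both spaces $\cB$ are the whole module. If $k=0$, then $r=1$ and both are spanned by generators, so they differ by a unit of $D$. If $k=\dim D-2$, they are kernels of functionals $\xi,\xi'$. By Lemma \ref{lem:cast}(c), $\xi'=\xi(\kappa\,\cdot)$ for a unit $\kappa\in D$, and so $\cB(J)=\kappa\cB(K)$.

For $r=1$ these units lift to $\cO^+$. For $r\ge2$ and $d=2a+1$ we must check that $\kappa^\dagger=\kappa$. Each hyperplane $\cB$ is the sum of an $a$-dimensional space of symmetric forms and an $a$-dimensional space of skew-symmetric forms. So $\xi$ and $\xi'$ are eigenvectors of transposition with the same sign. Since $(\kappa B)^T=\kappa^\dagger B^T$, we get $\xi(\kappa^\dagger\,\cdot)=\xi(\kappa\,\cdot)$, and hence $\kappa^\dagger=\kappa$. In every case Proposition \ref{prop:B} gives $G_J\cong G_K$. \qed

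\appendix

\section{Proofs of Lemmas \ref{lem:exceptional} and \ref{lem:cast}}\label{sec:app}

\subsection{Proof of Lemma \ref{lem:exceptional}}
In each rule of Definition \ref{def:equiv} the two labels have the same Levi subgroup $L$. So it is enough to compare the Lie algebras of the unipotent radicals, with their $L$-actions. On $\C[t]/(t^m)$ let $e$ be multiplication by $t$, and let the \textit{standard form} be the coefficient of $t^{m-1}$ in $f(-t)g(t)$.

\textit{Rule (i)}: Let $m=\mu_1$ be long, and first let the kind be $\Or$ or $\Sp$. The component is the orthogonal sum of $\C[t]/(t^m)$, with the standard form, and a space $V'$ killed by $e^{\mu_2}$. For $x\in V'$ put $P_xf=f(e)x$. Then
\[
P_x^\dagger y=\sum_{j<\mu_2}b(x,e^jy)\,t^{m-1-j}\qquad(y\in V').
\]
The Lie algebra is spanned by the odd powers of $t$, the elements $P_x-P_x^\dagger$, and the Lie algebra of $V'$. The bracket of $P_x-P_x^\dagger$ and $P_y-P_y^\dagger$ is the sum of multiplication by
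\[
\sum_{j<\mu_2}\big(b(y,e^jx)-b(x,e^jy)\big)t^{m-1-j}
\]
and the operator $P_yP_x^\dagger-P_xP_y^\dagger$ on $V'$. This operator is zero if $m\ge2\mu_2$. In the other long case only the term $j=\mu_2-1$ survives, and it cancels because $e^{\mu_2-1}$ has rank one on $V'$.

So only the powers $t^j$ with $j<\mu_2$ act nontrivially, and only those with $j\ge m-\mu_2$ occur in brackets. No odd $j$ lies in both ranges. The powers in between span a central direct summand fixed by $L$. If the top powers are indexed by $m-1-j$, the rest of the algebra does not depend on $m$. Thus lengthening a long first part multiplies the group by an additive group.

For kind $\GL$ the same argument applies with all powers $t^j$, $j\geq1$. The maps $P_x^\dagger$ are replaced by the independent maps $y\mapsto\sum_j\xi(e^jy)t^{m-1-j}$, for linear functionals $\xi$ on $V'$.

\textit{Rule (ii)}: The groups are $\{\pm1\}$ and $\{\pm1\}\times\C$.

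\textit{Rule (iii)}: The space is $\C^2\otimes\C[t]/(t^m)$, with a symplectic form $\omega$ tensored with the standard form. The Lie algebra is the sum of $\mathfrak{sl}_2$ tensored with the even polynomials and the center, which consists of the odd polynomials. So the group is $\SL(2,\C[s]/(s^c))$ times $\C^c$ for $m=2c$, and times $\C^{c-1}$ for $m=2c-1$.

\textit{Rule (iv)}: Put $k=2c-1$. Both spaces are orthogonal sums
\[
\C[t]/(t^m)\ \oplus\ \C^2\otimes\C[t]/(t^{m'}),\qquad\{m,m'\}=\{k,k+1\},
\]
and $L=\{\pm1\}\times\SL(2,\C)$. The maps between the two cyclic modules are generated by reduction and by multiplication by $t$. These are adjoint up to sign, and both of their composites equal $t$.

Let $\Lambda$ be the algebra of block matrices $\begin{bsmallmatrix}f&y\\x&F\end{bsmallmatrix}$. Here $f$ and the $2\times2$ matrix $F$ have entries in $\C[t]/(t^{k+1})$. The column $x$ and the row $y$ have entries in $\C[t]/(t^k)$, and the products $xy$ and $yx$ carry an extra factor $t$. Let $z_1$ and $z_2$ be $t^k$ times the two diagonal identity blocks. The two algebras $\cent(e)$ are $\Lambda/\C z_1$ and $\Lambda/\C z_2$.

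In both, the adjoint sends $f(t)$ to $f(-t)$, sends $F(t)$ to the $\omega$-adjoint of $F(-t)$, and sends $x(t)$ to the row $\pm\omega(x(-t),\cdot)$. Replacing $\omega$ by $-\omega$ in one space if necessary, the two adjoints come from one involution of $\Lambda$. Let $\mathfrak u$ be the skew-adjoint part of the radical of $\Lambda$. As $k$ is odd, $z_1$ and $z_2$ are central elements of $\mathfrak u$.

Let $\chi$ be the coefficient of $t^k$ in $f+\operatorname{tr}F$. It is $L$-invariant and vanishes on brackets, and $\chi(z_1)=1$, $\chi(z_2)=2$. So both $\mathfrak u/\C z_1$ and $\mathfrak u/\C z_2$ are $L$-equivariantly isomorphic to $\mathfrak u\cap\ker\chi$. The two groups are isomorphic.

Finally, different rules combine in only two equivalence classes, those of $\Or(1)$ and $\Sp(2,1,1)$. By the above, every group in either class is the group of that label times an additive group. The lemma follows. \qed

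\subsection{Proof of Lemma \ref{lem:cast}}
Changing a coordinate pair by a unit and by $\GL(2,\C)$ multiplies $R_k(u,v)$ by a unit. So we may assume that $(u,v)=(1,t)$ and $D=\C[t]/(\pi)$, with $\pi$ of degree $n=\dim D$. Then $R_k(u,v)$ is the space of polynomials of degree at most $k$.

\textit{(a)} The element $\kappa=\kappa\cdot1$ is a polynomial of some degree $j\le k$. If $j\ge1$, then $\kappa t^{k+1-j}$ has degree $k+1<n$, so it does not lie in $R_k(u,v)$. Hence $j=0$.

\textit{(b)} We use induction on $k$, the case $k=1$ being clear. Let $k\geq2$ and choose a maximal ideal $\mathfrak m$. It is generated by a linear form $l$ in $u,v$, and also by a linear form $l'$ in $u',v'$. So $l$ and $l'$ differ by a unit. Intersecting the hypothesis with $\mathfrak m$ gives
\[
\kappa\,l'R_{k-1}(u',v')=l\,R_{k-1}(u,v).
\]
Cancelling $l$, we obtain the hypothesis for $k-1$ in $D_1=D/\ann\mathfrak m$, which has dimension $n-1$. By induction we can change $(u',v')$ by a unit and by $\GL(2,\C)$ so that it equals $(1,t)$ in $D_1$.

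Define $\Phi\in\GL(R_k)$ by $\kappa f(u',v')=(\Phi f)(1,t)$ in $D$. In $D_1$ the unit $\kappa$ now stabilizes $R_k(1,t)$, and $k\le\dim D_1-2$. By (a) it is a scalar $c$ there, and hence $\Phi=c$. Taking $f=u^k$ and $f=u^{k-1}v$ in $D$ gives $\kappa u'^k=c$ and $\kappa u'^{\,k-1}v'=ct$. So $u'$ is a unit and $(u',v')=u'\cdot(1,t)$.

\textit{(c)} A minimal ideal of $D$ is spanned by $\pi/(t-t_0)$ for a root $t_0$ of $\pi$. This polynomial has degree $n-1>k$. So $R_k(u,v)$ contains no nonzero ideal. If $\xi$ is a functional with this kernel, the map $\kappa\mapsto\xi(\kappa\,\cdot)$ from $D$ to its dual is therefore injective, hence bijective. \qed

\end{document}
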